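# Gibbs Conditioning Forces the Minimum Relative $\alpha$-Entropy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles are allocated to finitely many cells, with an arbitrary positive weight for each occupation number of each cell. The limit laws of their empirical measure are studied, before and after conditioning on a linear statistic. It is shown that an unconditioned limit in which no cell's share vanishes is either a scaled Dirichlet law or a point mass $R$. In the second case there is one order $\alpha\in[0,\infty]$ such that every conditional limit is a forward $\mathscr I_\alpha$-projection of $R$. No regularity of the weights, scaling property, or variational principle is assumed. Power laws and their limiting forms are thus the only deterministic profiles that Boltzmann's counting argument can produce in this setting. A single nonlattice conditional limit is shown to imply a Sanov theorem for $\mathscr I_\alpha$. For log-concave weights, the domain of attraction of each finite order is determined. For $\alpha<1$, a reversible particle dynamics is shown to relax to the projection.

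## I. Introduction

Relative entropy owes its place in statistical physics to a counting argument. The number of ways to distribute $N$ distinguishable particles over a finite alphabet $\mathbb X$, with $n_x$ particles at letter $x$, is proportional to $\prod_x 1/n_x!$. Suppose a measurement reveals that the empirical measure lies in a convex set. Then nearly all the remaining arrangements have an empirical measure close to the $\mathscr I$-projection of the uniform measure on that set. This is the Gibbs conditioning principle [2], [3], and it explains why exponential families occur.

Kumar and Sundaresan [1] developed a parallel projection theory for the relative $\alpha$-entropy $\mathscr I_\alpha$. Its forward projections on linear families obey a power law, and they include the maximizers of Rényi and Tsallis entropy [4]. Those authors also pointed out that the physical basis of this principle, and especially its dynamics, is much less understood than in the Boltzmann–Gibbs case.

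As a physical example, place at each letter a string with modes of frequencies $1,2,3,\dots$. Such a string can store $n$ units of energy in as many ways as there are partitions of $n$. If this number replaces $1/n!$, the counting argument gives the profile $(a+bf(x))^{-2}$ in place of $\exp(a+bf(x))$, where $f$ is the measured statistic. This is a forward $\mathscr I_{1/2}$-projection (Example 2). One might expect other multiplicities to give other profiles, of essentially any shape. The main aim of this paper is to show that they do not. Our contributions are as follows.

- We replace $1/n!$ by arbitrary positive weights, which may differ from letter to letter. This is the general allocation model [5], which also describes the equilibria of zero-range processes [6]. If the empirical measure converges to a measure $R$ of full support, then every limit under a linear measurement is a forward $\mathscr I_\alpha$-projection of $R$. One $\alpha$ serves all measurements (Theorem 6).
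- One measurement, at one threshold, determines the outcome of all others, provided its limit satisfies a nonlattice condition (Theorem 8). That condition cannot be dropped.
- Every finite order occurs. For log-concave weights we give a necessary and sufficient condition for each (Theorem 9).
- For $\alpha<1$ we give a dynamics under which $\mathscr I_\alpha$ decreases and the power law is the large-time limit (Theorem 10).

Earlier justifications of generalized entropies are mainly of two kinds. Axiomatic ones postulate properties of an inference rule; see Csiszár [7], Uffink [8], and Jizba and Korbel [9]. Constructive ones exhibit a model in which a given divergence appears. These use deformed binomial laws (Suyari and Scarfone [10]), processes with memory (Hanel, Thurner, and Gell-Mann [11]), or suitably chosen random weights (Gamboa and Gassiat [12], Broniatowski and Stummer [13]). Our main result runs in the opposite direction, from the existence of a limit to the divergence.

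The closest results in spirit are the limit theorems for exponential families of Balkema, Klüppelberg, and Resnick [14] and of Jørgensen, Martínez, and Tsao [15], together with de Haan's theory and the Mercerian theorems of regular variation [16, Chs. 3 and 5]. We use Lukacs's characterization of the gamma law [17] and the extreme-point method of Choquet and Deny [18]. The main new step is Proposition 4, which extracts Lagrange multipliers from a weak limit without any regularity of the weights.

Section II sets up the model. Section III proves the universality theorem, and Section IV the Sanov theorem. Section V treats log-concave weights and examples, and Section VI the dynamics. Section VII lists some open questions. Two auxiliary proofs are in the Appendix.

## II. The Allocation Model and Relative $\alpha$-Entropy

Let $k=|\mathbb X|\ge3$ be finite, and write $\langle f,P\rangle=\sum_x f(x)P(x)$. Each letter $x$ carries *weights* $w_x(j)>0$, $j=0,1,2,\dots$, and a positive integer $\varepsilon(x)$, the energy of a particle at $x$. We take the $\varepsilon(x)$ to have greatest common divisor 1. For a configuration $n=(n_x)$ of nonnegative integers, put
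$$
W(n)=\prod_x w_x(n_x),\qquad Y_x=\varepsilon(x)n_x,\qquad T=\sum_xY_x,\qquad P_n=\frac{n}{\sum_xn_x}.
$$
Let $\Pr_N$ be the law proportional to $W$ on $\{T=N\}$, and let $Z_N$ be its normalizing constant. When $\varepsilon\equiv1$, it is simply the number of particles that is fixed. If moreover $w_x(j)=R(x)^j/j!$, then $P_n$ is the empirical measure of an i.i.d. sample from $R$.

It is convenient to work with the *energy shares*
$$
\tilde P(x)=\frac{\varepsilon(x)P(x)}{\langle\varepsilon,P\rangle},\qquad\text{so that}\quad \tilde P_n=Y/T .
$$
The map $P\mapsto\tilde P$ is a homeomorphism of the simplex that preserves convexity. The integer solutions of $T=N$ form a translate of a fixed lattice of rank $k-1$. Hence each nonempty open subset of the simplex contains the shares of order $N^{k-1}$ configurations of energy $N$.

For $\alpha\in(0,\infty)\setminus\{1\}$, the relative $\alpha$-entropy with reference measure $\mu$ is [1]
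$$
\mathscr I^\mu_\alpha(P,R)=\frac{\alpha}{1-\alpha}\log\sum_x P\,(R/\mu)^{\alpha-1}-\frac1{1-\alpha}\log\sum_x P^\alpha\mu^{1-\alpha}+\log\sum_x R^\alpha\mu^{1-\alpha}.
$$
Fix $R$ of full support and write $m=\tilde R$. For $0\le\alpha<\infty$, define the strictly convex function $\varphi_\alpha$ by $\varphi_\alpha(1)=0$ and
$$
\varphi_\alpha'(c)=\frac{c^{\alpha-1}-1}{\alpha-1}\qquad(\log c\ \text{ if }\alpha=1),
$$
extended to $c=0$ by taking limits. On the simplex, put
$$
J_\alpha(p)=\sum_xm_x\,\varphi_\alpha(p_x/m_x),\qquad J_\infty(p)=\max_x p_x/m_x .
$$

**Lemma 1.** *Let $\alpha\in(0,\infty)\setminus\{1\}$ and $\mu=R\,\varepsilon^{1/(1-\alpha)}$. Then*
$$
J_\alpha(\tilde P)=\frac{\exp\{(\alpha-1)\mathscr I_\alpha^\mu(P,R)\}-1}{\alpha(\alpha-1)},
$$
*which is a strictly increasing function of $\mathscr I^\mu_\alpha(P,R)$.*

*Proof:* We have $(R/\mu)^{\alpha-1}=\varepsilon$ and $\mu^{1-\alpha}=\varepsilon R^{1-\alpha}$. Therefore $\exp\{(\alpha-1)\mathscr I^\mu_\alpha(P,R)\}=\sum_x\tilde P^\alpha m^{1-\alpha}$. Now use $\varphi_\alpha(c)=(c^\alpha-\alpha c+\alpha-1)/(\alpha(\alpha-1))$. ∎

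The next definition therefore agrees with that of [1], and adds the three limiting orders.

**Definition 2.** For $\alpha\in[0,\infty]$, a *forward $\mathscr I_\alpha$-projection* of $R$ on a set $\mathbb E$ is a minimizer of $J_\alpha(\tilde P)$ over $P\in\mathbb E$.

Here $J_1(p)=\mathscr I(p\|m)$ and $J_0(p)=\mathscr I(m\|p)$, where $\mathscr I$ is relative entropy. For $\alpha<\infty$, the projection on a closed convex set containing a measure of full support is unique.

We shall use the following hypothesis.

> **(H)** As $N\to\infty$, the law of $P_n$ under $\Pr_N$ converges weakly to a law carried by the measures of full support.

Put $G_x(\theta)=\sum_jw_x(j)e^{\theta\varepsilon(x)j}$. When these sums are finite, let $\Pr^\theta$ be the law proportional to $We^{\theta T}$. Under $\Pr^\theta$ the $Y_x$ are independent and stochastically increasing in $\theta$, and the conditional law given $T=N$ is $\Pr_N$.

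**Proposition 3.** *Under (H), the limit law of $\tilde P_n$ is either a Dirichlet law or a point mass at some $m=\tilde R$. In the second case there are a continuous strictly increasing function $\theta\colon(0,\infty)\to\mathbb R$ and numbers $\delta_t\to0$ (as $t\to\infty$) with the following properties.*

- *(a) $G_x(\theta(t))<\infty$ for all $x$ and $t$, and $\theta(t)-\log t$ is constant near $t=0$.*
- *(b) $\Pr^{\theta(s)}(|Y_x-m_xs|>\delta_tt)\le\delta_t$ for all $x$ and all $0<s\le t/m_x$.*
- *(c) $t\,(\theta(ct)-\theta(t))\to\infty$ as $t\to\infty$, for every $c>1$.*

*Proof:* See Appendix A. ∎

For $p$ of full support, let $\Pr^{t,p}$ be the product law under which $Y_x$ is distributed as under $\Pr^{\theta(tp_x/m_x)}$. By (b),
$$
\Pr{}^{t,p}(\mathcal A_{t,p})\ge1-k\delta_t,\qquad\text{where }\ \mathcal A_{t,p}=\{\|Y-tp\|_\infty\le\delta_tt\}. \tag{1}
$$

## III. Universality of the Forward $\mathscr I_\alpha$-Projection

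Suppose that $P_n\to R$ in probability, with $R$ of full support. A *measurement* is a function $f$ with $\langle f,R\rangle<0<\max f$. It defines the set
$$
\mathbb E_f=\{P:\langle f,P\rangle\ge0\}.
$$
In terms of shares this is $\{p:\langle h,p\rangle\ge0\}$, where $h=f/\varepsilon$ and $\langle h,m\rangle<0$. If the law of $P_n$ under $\Pr_N(\,\cdot\mid P_n\in\mathbb E_f)$ converges weakly, we call the limit the *conditional limit* for $f$. It is not assumed to be a point mass.

We first show that each point in its support satisfies an approximate Lagrange condition at every large scale.

**Proposition 4.** *Let $Q$ lie in the support of the conditional limit for $f$, and let $q=\tilde Q$. Then $\langle h,q\rangle=0$. Moreover, for all large $t$ there are $p(t)$ of full support, $g(t)\in\mathbb R^{\mathbb X}$, $a(t)\in\mathbb R$, and $b(t)>0$ such that $p(t)\to q$, $g(t)\to h$, and*
$$
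\theta\big(tp_x(t)/m_x\big)=a(t)+b(t)g_x(t)\qquad\text{for all }x. \tag{2}
$$

*Proof:* Since $\mathbb E_f$ is closed, $\langle h,q\rangle\ge0$. Fix $\eta\in(0,1)$ with $\eta^2<-\langle h,m\rangle$. Let $p$ minimize the continuous convex function
$$
\Psi_t(p)=\sum_x\int_{m_x}^{p_x}\theta(ty/m_x)\,dy
$$
over the simplex, subject to the convex constraint
$$
\langle h,p\rangle\ge\eta\|p-q\|_1-\eta^2. \tag{3}
$$
The constraint is strict near $q$, and $\theta(0+)=-\infty$. So $p$ has full support, and the Karush–Kuhn–Tucker conditions apply. They give (2) with $b\ge0$ and $g=h-\eta\sigma$, where $\|\sigma\|_\infty\le1$ and $\langle\sigma,p-q\rangle=\|p-q\|_1$.

If $b=0$ then $p=m$, which violates (3). Hence $b>0$, and (3) is an equality. Consequently
$$
\langle g,q-p\rangle=\langle h,q\rangle+\eta^2\ge\eta^2. \tag{4}
$$

We claim that $\|p-q\|_1\le2\eta$ for all large $t$. Suppose this fails along a sequence $t\to\infty$. Equality in (3) then gives $\langle h,p\rangle\ge\eta^2$. Choose $\zeta\in(0,\eta)$ with $(\|h\|_\infty+1)\zeta\le\eta^2/2$, and put
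$$
\mathcal A=\mathcal A_{t,p},\qquad\mathcal B=\{\|Y-tq\|_1\le\zeta t\}.
$$
For large $t$ these sets are disjoint, and $P_n\in\mathbb E_f$ on $\mathcal A$. By (4), every value of $\langle g,Y\rangle$ on $\mathcal A$ is smaller than every value on $\mathcal B$. By (2), $We^{aT}$ is proportional to $\Pr^{t,p}(n)\,e^{-b\langle g,Y\rangle}$. Hence, by (1),
$$
\frac{\sum_{\mathcal B}We^{aT}}{\sum_{\mathcal A}We^{aT}}\le\frac{\Pr^{t,p}(\mathcal B)}{\Pr^{t,p}(\mathcal A)}\longrightarrow0. \tag{5}
$$

On the other hand, every energy $N$ that occurs in $\mathcal A$ satisfies $|N/t-1|\le k\delta_t$. For such $N$ and large $t$, the set $\mathcal B$ contains every configuration of energy $N$ with $\|\tilde P_n-q\|_1<\zeta/2$. Since $Q$ is in the support of the conditional limit, there is $c>0$, independent of $N$ and $t$, with
$$
\sum_{\mathcal B\cap\{T=N\}}W\ \ge\ c\sum_{T=N,\ P_n\in\mathbb E_f}W\ \ge\ c\sum_{\mathcal A\cap\{T=N\}}W .
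$$
Multiplying by $e^{aN}$ and summing over these $N$ contradicts (5). This proves the claim.

For large $t$ we now have $\|p-q\|_1\le2\eta$, $\|g-h\|_\infty\le\eta$, and $|\langle h,p\rangle|\le\eta^2$. Let $\eta\to0$ sufficiently slowly as $t\to\infty$. ∎

Equation (2) will lead to the following functional equation, which is of Choquet–Deny type.

**Lemma 5.** *Let $A,B,\rho>0$. Let $\nu\neq0$ be a locally finite positive measure on $\mathbb R$ with*
$$
\nu(\tau,\tau+A]=\rho\,\nu(\tau-B,\tau]\qquad\text{for all }\tau. \tag{6}
$$
*Let $\gamma$ be the unique real solution of*
$$
\int_0^Ae^{\gamma\tau}d\tau=\rho\int_{-B}^0e^{\gamma\tau}d\tau. \tag{7}
$$
*Then the measure $e^{-\gamma\tau}\nu(d\tau)$ has periods $A$ and $B$. In particular, $\gamma$ is the growth rate of $\nu$: for every large $K$, $\tau^{-1}\log\nu(\tau,\tau+K]\to\gamma$ as $\tau\to\infty$.*

*Proof:* See Appendix B. ∎

We can now state the main result.

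**Theorem 6 (Universality).** *Let the weights be arbitrary and assume (H). Then one of the following holds.*

- *(a) $\tilde P_n$ converges to a Dirichlet law.*
- *(b) $P_n$ converges in probability to some $R$, and there is an $\alpha\in[0,\infty]$ with the following property. For every measurement $f$ that has a conditional limit, this limit is carried by the forward $\mathscr I_\alpha$-projections of $R$ on $\mathbb E_f$.*

*In case (b) with $\alpha<\infty$, the conditional limit is the point mass at a measure of the form*
$$
Q(x)\propto R(x)\Big[1+(\alpha-1)\Big(a+b\,\frac{f(x)}{\varepsilon(x)}\Big)\Big]_+^{1/(\alpha-1)}, \tag{8}
$$
*read as an exponential when $\alpha=1$. If in addition all letters have the same weights, then $R^{\alpha-1}\propto\varepsilon$.*

**Remark 1.** For identical weights and $\alpha\ne1$, the last assertion says that $\mu$ in Lemma 1 is a multiple of the counting measure. Then (8) reads $Q^{\alpha-1}=c_1R^{\alpha-1}+c_2f$ on the support of $Q$, which is the power-law family of [1]. If also $\varepsilon\equiv1$ and $0<\alpha<\infty$, then $R$ is uniform and $Q$ maximizes the Rényi entropy of order $\alpha$. For unequal weights, $\mu$ records the differences between the cells. This gives a physical meaning to the dependence of $\mathscr I_\alpha$ on a reference measure.

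**Remark 2.** Case (a) includes Bose–Einstein statistics, $w_x\equiv1$. There the empirical measure does not concentrate, and conditioning simply restricts the limit law.

*Proof:* By Proposition 3 we may assume that $P_n\to R$. Put $u(s)=\theta(e^s)$. By Proposition 3(c),
$$
e^s\big(u(s+c)-u(s)\big)\to\infty\qquad\text{for every }c>0. \tag{9}
$$
Call $(h,q)$ a *limit pair* if it arises as in Proposition 4. For a limit pair, put $\ell_x=\log(q_x/m_x)\in[-\infty,\infty)$ and $S=\operatorname{Supp}(q)$. With $t=e^s$, equation (2) becomes
$$
u\big(s+\ell_x(s)\big)=a(s)+b(s)g_x(s),\qquad \ell_x(s)\to\ell_x,\quad g_x(s)\to h_x,\quad b(s)>0. \tag{10}
$$
In particular, $h_x>h_y$ implies $\ell_x\ge\ell_y$. It follows that $h$ is not constant on $S$. Indeed, the constant would be $\langle h,q\rangle=0$, and then a letter with $h_x>0$ would also lie in $S$.

*Step 1: Triples.* A *triple* of a limit pair consists of letters $x,y,z\in S$ with $h_x\ge h_y>h_z$ and $\ell_x>\ell_y$. For a triple, put
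$$
A=\ell_x-\ell_y>0,\qquad B=\ell_y-\ell_z\ge0,\qquad\rho=\frac{h_x-h_y}{h_y-h_z}\ge0 .
$$
By (10),
$$
\frac{u(s+\ell_x(s))-u(s+\ell_y(s))}{u(s+\ell_y(s))-u(s+\ell_z(s))}\to\rho. \tag{11}
$$
Shift $s$ by $-\ell_y$ and use the monotonicity of $u$. For each $\delta>0$ there is $s_0$ such that
$$
u(s+A-\delta)-u(s+\delta)\le(\rho+\delta)\big[u(s+\delta)-u(s-B-\delta)\big],\qquad s\ge s_0. \tag{12}
$$

We claim that $\rho B>0$. Take $\delta\le A/4$, multiply (12) by $e^s$, and integrate over $[s_0,s_1]$. Fubini's theorem gives
$$
\big(e^{-A/2}-e^{-3A/4}\big)\int_{s_0+A}^{s_1+A/2}e^\tau du(\tau)\le(\rho+\delta)\big(e^{B+\delta}-e^{-\delta}\big)\int_{s_0-B-\delta}^{s_1+\delta}e^\tau du(\tau).
$$
If $\rho B=0$, then for small $\delta$ the coefficient on the right is less than half the one on the left. Letting $s_1\to\infty$ gives $\int^\infty e^\tau du(\tau)<\infty$, contrary to (9). This proves the claim.

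Since $\rho>0$, (11) also gives, for large $s$,
$$
u(s-\delta)-u(s-B+\delta)\le\frac2\rho\big[u(s+A+\delta)-u(s-\delta)\big]. \tag{13}
$$

*Step 2: The case with no triple.* Suppose no limit pair has a triple. We show that $\alpha=\infty$ works. Given a limit pair, let $h_*=\min_Sh$. All letters with $h_x>h_*$ lie in $S$ and have the same $\ell_x$, which is the largest value of $\ell$. Letters with $h_x<h_*$ have $q_x=0$. If $J_\infty(p)<J_\infty(q)$, then $p_x<q_x$ on the first set, which is nonempty, and $p_x\ge q_x$ on the second. Therefore
$$
\langle h,p\rangle=\langle h-h_*,p-q\rangle<0 .
$$
So $q$ minimizes $J_\infty$ on the half-space.

*Step 3: The order.* From now on, suppose some limit pair has a triple, and fix one. Let $\gamma$ solve (7) for it, and put $L=A+B$.

Apply (12) and (13) with $\delta=\min(A,B)/4$. Far to the right, the $du$-mass of any interval of length $L$ controls, up to a constant, the mass of the adjacent interval of length $2\delta$ on either side. By iteration, the functions
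$$
U_s(\tau)=\frac{u(s+\tau)-u(s)}{u(s+L)-u(s)}
$$
are bounded on each compact set as $s\to\infty$. By Helly's theorem, every sequence $s\to\infty$ has a subsequence along which $U_s$ converges at the continuity points of a right-continuous nondecreasing function $U$. The measure $\nu=dU$ satisfies $\nu[0,L]\ge1$.

By (11), equation (6) holds outside a countable set of $\tau$, and hence everywhere by right-continuity. Lemma 5 shows that every such $\nu$ has growth rate $\gamma$, and that $\nu(\cdot+L)=e^{\gamma L}\nu$.

Let $\chi\ge0$ be continuous, compactly supported, and positive on $[0,L]$. Put $I(s)=\int\chi(\tau-s)\,du(\tau)$. The preceding facts show that $I(s+L)/I(s)\to e^{\gamma L}$, and that $I(s)$ is within constant factors of $u(s+L)-u(s)$ for large $s$. Thus
$$
u(s+L)-u(s)=e^{\gamma s+o(s)}. \tag{14}
$$
By (9), $\gamma\ge-1$. We set $\alpha=1+\gamma\in[0,\infty)$.

*Step 4: Identification of every limit.* Fix one limit $U$ from Step 3, and let $(h,q)$ be any limit pair. Let $\tau$ be such that $U$ is continuous at $\tau+\ell_x$ for all $x\in S$. This excludes only countably many $\tau$.

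Apply (10) at $s+\tau$, normalize as in $U_s$, and pass to the limit. The normalized multipliers converge because $h$ is not constant on $S$. We obtain real numbers $a_\tau$ and $b_\tau\ge0$ with
$$
U(\tau+\ell_x)=a_\tau+b_\tau h_x\quad(x\in S),\qquad U(-\infty)\ge a_\tau+b_\tau h_x\quad(x\notin S). \tag{15}
$$
Equivalently, $U(\tau+\ell_x)=\max\{a_\tau+b_\tau h_x,\,U(-\infty)\}$ for all $x$.

Since $U$ is monotone and not constant, the identity $U(\tau+\ell_x)=U(\tau+\ell_y)$ for almost all $\tau$ forces $\ell_x=\ell_y$. Hence $h_x=h_y$ implies $\ell_x=\ell_y$. Conversely, suppose $x,y\in S$ have $\ell_x=\ell_y$ but $h_x\ne h_y$. Then $b_\tau=0$ for all admissible $\tau$, so $\ell$ is constant and $q=m$. This contradicts $\langle h,m\rangle<0$. So on $S$, $\ell$ is a strictly increasing function of $h$, and all letters outside $S$ have $h_x<\min_Sh$.

Consider three letters of $S$ with distinct values of $h$. By (15), $\nu$ satisfies (6) with their parameters $A,B,\rho$. By Lemma 5, the corresponding solution of (7) is the growth rate of $\nu$, which is $\gamma$. Now
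$$
\varphi_\alpha'(q_x/m_x)=\int_0^{\ell_x}e^{\gamma\tau}d\tau ,
$$
so (7) says that the three points $(h_x,\varphi'_\alpha(q_x/m_x))$ are collinear. Hence there are $a\in\mathbb R$ and $b>0$ with
$$
\varphi'_\alpha(q_x/m_x)=a+bh_x\qquad(x\in S). \tag{16}
$$
This is immediate if $h$ takes only two values on $S$.

Next let $z\notin S$. By (15), $U(-\infty)$ is finite, and we put $V=U-U(-\infty)$. Choose $x,y\in S$ with $h_x>h_y$, and put $\lambda=(h_x-h_z)/(h_y-h_z)>1$. Then (15) and right-continuity give
$$
V(\tau+\ell_x)\ge\lambda V(\tau+\ell_y)\qquad\text{for all }\tau.
$$
Thus $V$ grows at exponential rate at least $(\log\lambda)/(\ell_x-\ell_y)>0$. Its actual rate is $\max(\gamma,0)$. Therefore $\gamma>0$ and $e^{\gamma\ell_x}\ge\lambda e^{\gamma\ell_y}$.

By (16), the affine function $1+\gamma(a+bh)$ takes the values $e^{\gamma\ell_x}$ and $e^{\gamma\ell_y}$ at $h_x$ and $h_y$. It is therefore nonpositive at $h_z$. In other words,
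$$
\varphi_\alpha'(0)=-1/\gamma\ge a+bh_z\qquad(z\notin S). \tag{17}
$$

For every $p$ with $\langle h,p\rangle\ge0$, convexity, (16), and (17) give
$$
J_\alpha(p)-J_\alpha(q)\ge\langle a+bh,\,p-q\rangle=b\langle h,p\rangle\ge0 .
$$
So $Q$ is the forward $\mathscr I_\alpha$-projection, and it has the form (8). The projection is unique, so the conditional limit is a point mass.

*Step 5: Identical weights.* If $\varepsilon$ is constant, then $R$ is uniform by symmetry and there is nothing to prove. Assume it is not constant.

Under $\Pr^\theta$, the law of $n_x$ depends only on $\varepsilon(x)\theta$ and increases stochastically with it. Under $\Pr^{\theta(t)}$ we have $n_x/t\to R(x)/\langle\varepsilon,R\rangle$ in probability. Hence, for any letters $x,y$, with $d=\log(R(x)/R(y))$, any $\delta>0$, and all large $s$,
$$
\varepsilon(y)\,u(s+d-\delta)\le\varepsilon(x)\,u(s)\le\varepsilon(y)\,u(s+d+\delta). \tag{18}
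$$
Taking $\varepsilon(x)\ne\varepsilon(y)$ shows that $u(\infty)$ is $0$ or $\infty$. In either case, summing (14) gives $|u(s)|=e^{\gamma s+o(s)}$. The Cesàro mean in $s$ of $\log|u(s+c)/u(s)|$ therefore tends to $\gamma c$, for every real $c$.

Take logarithms of absolute values in (18), which reverses the inequalities if $u<0$. Average over $s$ and let $\delta\to0$. This gives $\log(\varepsilon(x)/\varepsilon(y))=\gamma d$, that is, $R^{\alpha-1}\propto\varepsilon$. ∎

## IV. A Sanov Theorem from a Single Measurement

Theorem 6 identifies a limit but gives no estimate of probabilities. We now show that one generic limit contains that information as well.

**Definition 7.** A conditional limit is *nonlattice* if its support contains a $Q$ with the following property. There are three letters $x,y,z\in\operatorname{Supp}(Q)$ at which both $f/\varepsilon$ and $\ell=\log(Q/R)$ take distinct values, and $(\ell_x-\ell_y)/(\ell_y-\ell_z)$ is irrational.

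A family of laws indexed by $t\to\infty$ has the *Sanov property of order $\alpha$* if there is a function $v(t)\to\infty$, regularly varying of index $\alpha$, such that
$$
\liminf\frac{\log\Pr(P_n\in\mathbb O)}{v(t)}\ge-\inf_{P\in\mathbb O}J_\alpha(\tilde P),\qquad
\limsup\frac{\log\Pr(P_n\in\mathbb F)}{v(t)}\le-\inf_{P\in\mathbb F}J_\alpha(\tilde P)
$$
for all open $\mathbb O$ and closed $\mathbb F$.

Call a closed convex set with nonempty interior in the simplex a *convex body*. The function $J_\alpha$ is continuous with values in $[0,\infty]$, and it has a unique minimizer on a convex body. So the Sanov property implies that $P_n$, conditioned to lie in a convex body, converges in probability to the forward $\mathscr I_\alpha$-projection on it.

Arbitrary weights can behave very differently at neighboring energies, for instance according to parity. The general statement therefore averages over a thin shell of energies.

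**Theorem 8.** *Let the weights be arbitrary. Suppose that $P_n\to R$, of full support, and that one measurement has a nonlattice conditional limit. Then the order $\alpha$ of Theorem 6 is finite. There are mixtures $\overline{\Pr}_t$ of the laws $\Pr_N$, $|N/t-1|\le k\delta_t$, that have the Sanov property of order $\alpha$.*

*In particular, if the law of $P_n$ under $\Pr_N(\,\cdot\mid P_n\in\mathbb E)$ converges for a convex body $\mathbb E$, its limit is the point mass at the forward $\mathscr I_\alpha$-projection of $R$ on $\mathbb E$.*

*Proof:* Use the given three letters as the triple in Step 3. Since $A/B$ is irrational, Lemma 5 shows that each limit $\nu$ is a multiple of $e^{\gamma\tau}d\tau$. The normalization $U_s(0)=0$, $U_s(L)=1$ fixes the limit, so $U_s$ converges as $s\to\infty$.

Write $\varphi=\varphi_\alpha$ and $J=J_\alpha$, and put $v(t)=t(\theta(e^Lt)-\theta(t))/\varphi'(e^L)$. We obtain
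$$
\frac{t\,(\theta(ct)-\theta(t))}{v(t)}\to\varphi'(c),\qquad c>0. \tag{19}
$$
It follows that $v(ct)/v(t)\to c^\alpha$. Also $v(t)\to\infty$, by Proposition 3(c).

Put $\Delta_x(c)=\log G_x(\theta(ct))-\log G_x(\theta(t))$. For $0<c_1<c_2$ and $d=\theta(c_2t)-\theta(c_1t)$,
$$
e^{\Delta_x(c_2)-\Delta_x(c_1)}=E^{\theta(c_1t)}e^{dY_x}=\big(E^{\theta(c_2t)}e^{-dY_x}\big)^{-1}.
$$
Restricting each expectation to the event on which $Y_x$ concentrates gives
$$
(1-o(1))\,m_xc_1td-\log2\le\Delta_x(c_2)-\Delta_x(c_1)\le(1+o(1))\,m_xc_2td+\log2 .
$$
Sum over a partition of the interval between $1$ and $c$. Let $t\to\infty$ using (19), and then refine the partition. The result is
$$
\frac{\Delta_x(c)}{v(t)}\to m_x\int_1^cy\,d\varphi'(y)=m_x\big(c\varphi'(c)-\varphi(c)\big).
$$
Hence, for each $p$ of full support, uniformly on $\{T\le2t\}$,
$$
\log\frac{\Pr^{\theta(t)}(n)}{\Pr^{t,p}(n)}=-v(t)\big[J(p)+\langle\nabla J(p),Y/t-p\rangle+o(1)\big]. \tag{20}
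$$

Let $\overline{\Pr}_t$ be $\Pr^{\theta(t)}$ conditioned on $|T/t-1|\le k\delta_t$. This event has probability tending to 1, and it contains every $\mathcal A_{t,p}$. Summing (20) over $\mathcal A_{t,p}$ and using (1) gives the lower bound.

For the upper bound, fix $p_0$ in the simplex. By (20), sufficiently small neighborhoods of $p_0$ have decay rate at least $J(p)+\langle\nabla J(p),p_0-p\rangle$, up to an arbitrarily small error. Let $p\to p_0$ along the segment from $m$. The second term is nonnegative, and the first tends to $J(p_0)$. Compactness now gives the upper bound for closed sets.

Finally, $\overline{\Pr}_t(\,\cdot\mid P_n\in\mathbb E)$ is a mixture of the laws $\Pr_N(\,\cdot\mid P_n\in\mathbb E)$ with $N\sim t$. This proves the last assertion. ∎

## V. Example: Log-Concave Weights

In this section we assume that, for each $x$,
$$
\vartheta_x(j)=\frac1{\varepsilon(x)}\log\frac{w_x(j-1)}{w_x(j)}
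$$
is nondecreasing in $j\ge1$. No averaging over energies is then needed, and the systems of each order can be described exactly.

**Theorem 9 (Domain of attraction).** *Let $0\le\alpha<\infty$ and let $R$ have full support. The following are equivalent.*

- *(a) $P_n\to R$, and some measurement has a nonlattice conditional limit that is the point mass at the forward $\mathscr I_\alpha$-projection.*
- *(b) There are functions $\theta(t)$ and $v(t)\to\infty$, with $v$ regularly varying of index $\alpha$, such that for each $x$,*
$$
\frac{t\,(\vartheta_x(j)-\theta(t))}{v(t)}\to\varphi_\alpha'(c)\quad\text{whenever }t\to\infty\text{ and }\frac{\varepsilon(x)j}{m_xt}\to c\in(0,\infty). \tag{21}
$$
- *(c) The laws $\Pr_N$ have the Sanov property of order $\alpha$.*
- *(d) For every convex body $\mathbb E$, $P_n$ conditioned on $\mathbb E$ converges in probability to the forward $\mathscr I_\alpha$-projection of $R$ on $\mathbb E$.*

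*Proof:* (a)⇒(b). The projection satisfies (16), and the solution of (7) is unique. So $\alpha$ is the order in Theorem 8, and (19) holds.

Let $j$ be as in (21), and let $0<c'<c<c''$. If $\vartheta_x(j)<\theta(c't)$, the mass function of $n_x$ under $\Pr^{\theta(c't)}$ is increasing on $[0,j]$. It then cannot concentrate within $o(t)$ of $c'm_xt/\varepsilon(x)$. Hence $\theta(c't)\le\vartheta_x(j)$ for large $t$, and similarly $\vartheta_x(j)\le\theta(c''t)$. Now (19) gives (21).

(b)⇒(c). The law $\Pr_N$ is unchanged if $w_x(j)$ is replaced by a constant multiple $\hat w_x(j)$ of $w_x(j)e^{\theta(N)\varepsilon(x)j}$. Normalize $\hat w_x$ to equal 1 at $j=\lfloor m_xN/\varepsilon(x)\rfloor$, and write $c=\varepsilon(x)j/(m_xN)$. Summing (21) gives
$$
\log\hat w_x(j)=-v(N)\big[m_x\varphi_\alpha(c)+o(1)\big],
$$
uniformly for $c$ in compact subsets of $(0,\infty)$.

For large $N$, $\hat w_x$ is increasing on $c\le1/2$. So for $c\le\zeta\le1/2$ it is bounded by its value at $c=\zeta$, and $\varphi_\alpha(\zeta)\uparrow\varphi_\alpha(0)$ as $\zeta\downarrow0$. Each nonempty open set, and also the whole simplex, corresponds to order $N^{k-1}$ configurations. These counts cancel up to constants upon normalization, and both bounds follow.

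(c)⇒(d). This was noted after Definition 7.

(d)⇒(a). Taking $\mathbb E$ to be the whole simplex gives $P_n\to R$. Choose $q$ of full support such that three values of $\log(q/m)$ have an irrational ratio of differences. Put $h=\varphi_\alpha'(q/m)-\langle\varphi'_\alpha(q/m),q\rangle$. Then $f=\varepsilon h$ is a measurement whose projection has shares $q$. ∎

**Example 1.** Every finite order occurs, for every $R$ and $\varepsilon$. Define the weights by $\vartheta_x(j)=\theta(\varepsilon(x)j/m_x)$. For $\alpha>0$, take $\theta=\varphi'_\alpha$; then (21) holds with $v(t)=t^\alpha$. For $\alpha=0$, take $\theta(t)=-\log(3+t)/(3+t)$; then (21) holds with $v(t)=\log t$.

**Example 2.** Let all letters have the same weights, with $\log w(j)\sim Cj^\alpha$, where $C>0$ and $0<\alpha<1$. Log-concavity is not needed here. Put $R\propto\varepsilon^{1/(\alpha-1)}$. On $\{T=N\}$ we have $n=NP_n/\langle\varepsilon,P_n\rangle$. So, uniformly and for a constant $C'>0$,
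$$
\log W(n)=C\sum_xn_x^\alpha+o(N^\alpha)=C'N^\alpha e^{-(1-\alpha)\mathscr I_\alpha(P_n,R)}+o(N^\alpha),
$$
where the reference measure is the counting measure. The Sanov property follows by counting lattice points. Integer partitions give $\alpha=1/2$, and plane partitions give $\alpha=2/3$; see [19] for their asymptotics.

**Example 3.** The nonlattice condition cannot be dropped. Define the weights as in Example 1, with $\theta(t)=t(2+\sin\log t)$. Then $\theta'$ lies between two positive constants. On $\{T=N\}$,
$$
\log W=-N\Psi_N(\tilde P_n)+\text{const}+O(N),
$$
and the functions $\Psi_N/N$ are uniformly strongly convex and uniformly Lipschitz. So $\tilde P_n$ concentrates at the minimizer of $\Psi_N$, with or without a half-space constraint. Without the constraint, this minimizer is $m$.

Choose $q$ so that the numbers $\log(q_x/m_x)$ are distinct and congruent modulo $2\pi$. Put $h=q/m-\langle q/m,q\rangle$. For every $N$, $\theta(Nq_x/m_x)$ is an increasing affine function of $h_x$. So the conditional limit exists and has shares $q$. It is the forward $\mathscr I_2$-projection, as Theorem 6 requires.

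However, $(\theta(e^\pi t)-\theta(t))/(\theta(e^{2\pi}t)-\theta(t))$ oscillates. Thus (21) fails, and so do statements (c) and (d) of Theorem 9.

## VI. Dynamics for a Linear Family

Let $0\le\alpha<1$, and let the weights satisfy the conditions of Theorem 9. Let
$$
\mathbb L=\{P:\langle f_i,P\rangle=0,\ i=1,\dots,r\}
$$
be a linear family with integer-valued $f_i$, and let $P^0\in\mathbb L$ have full support. Let $\mathcal V$ be the space of vectors orthogonal to $\varepsilon,f_1,\dots,f_r$. Choose a finite symmetric set $\mathcal D\subset\mathbb Z^{\mathbb X}$ that spans $\mathcal V$. Its elements are the allowed collisions.

Consider the Markov chain that jumps from $n$ to $n+d$, for $d\in\mathcal D$, at rate $\min\{1,W(n+d)/W(n)\}$. Jumps that would make a coordinate negative are forbidden. The chain is reversible with respect to $W$, and it conserves the energy and each $\langle f_i,n\rangle$. Put
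$$
F(z)=\sum_xm_x\varphi_\alpha\big(\varepsilon(x)z_x/m_x\big),\qquad M=\frac12\sum_{d\in\mathcal D}dd^{\mathsf T}.
$$

**Theorem 10 (Relaxation to the power law).** *Suppose that $n(0)/N\to z^0=P^0/\langle\varepsilon,P^0\rangle$ as $N\to\infty$. Then $n(\tau N^2/v(N))/N$ converges in probability, uniformly on bounded intervals of $\tau$, to the solution of*
$$
\dot z=-M\nabla F(z),\qquad z(0)=z^0 .
$$
*The measures $P^\tau=z(\tau)/\sum_xz_x(\tau)$ lie in $\mathbb L$, and $J_\alpha(\tilde P^\tau)$ is nonincreasing. As $\tau\to\infty$, $P^\tau$ converges exponentially fast to the forward $\mathscr I_\alpha$-projection of $R$ on $\mathbb L$.*

*Proof:* The matrix $M$ has range $\mathcal V$ and is positive definite there. So $z$ stays in the bounded set $(z^0+\mathcal V)\cap[0,\infty)^{\mathbb X}$, which normalization maps bijectively onto $\mathbb L$. Also $F(z)=J_\alpha(\tilde P^\tau)$ is nonincreasing.

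On this set the Hessian of $F$ is bounded below by a positive multiple of the identity. Hence, for some $c>0$,
$$
\frac d{d\tau}\langle\nabla F,M\nabla F\rangle=-2\langle M\nabla F,\nabla^2F\,M\nabla F\rangle\le-c\,\langle\nabla F,M\nabla F\rangle .
$$
So the $\mathcal V$-component of $\nabla F$ decays exponentially. In particular, $\langle\nabla F(z),z-z^0\rangle$ stays bounded. Since $\varphi'_\alpha(0+)=-\infty$, this keeps every coordinate of $z$ away from zero. The solution therefore exists for all time and converges exponentially to a point where $\nabla F\perp\mathcal V$. That point minimizes $F$ on the set, and its normalization is the projection.

By (21) and $\langle\varepsilon,d\rangle=0$,
$$
\log\frac{W(n+d)}{W(n)}=-\frac{v(N)}N\big[\langle d,\nabla F(n/N)\rangle+o(1)\big],
$$
uniformly for $n/N$ in compact subsets of the open orthant. Since $\alpha<1$, we have $v(N)/N\to0$. By the symmetry of $\mathcal D$, the rescaled chain has drift
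$$
-\sum_{d\in\mathcal D}d\,[\langle d,\nabla F\rangle]_++o(1)=-M\nabla F+o(1).
$$
Its martingale part has variance $O(1/v(N))$ on bounded time intervals. Stop the chain when it leaves a compact neighborhood of the trajectory. Doob's inequality and Gronwall's lemma then give the convergence, as in Kurtz [20]. ∎

## VII. Concluding Remarks

1. It is essential that the weights do not depend on $N$. Weights of the form $\exp\{-N\psi(j/N)\}$ can produce any separable convex criterion. The content of Theorem 6 is that a fixed system, observed at larger and larger energies, has only one free order.

2. Hypothesis (H) excludes condensation, where some letters receive a vanishing share. Which conditional limits are possible when (H) fails?

3. Our alphabet is finite, while the projection theory of [1] covers general measure spaces. Does Theorem 6 extend to random measures with independent values on disjoint sets?

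4. Multiplying $W$ by a function bounded between two positive constants does not affect deterministic limits. How strong an interaction between the cells is needed to produce a profile that is not a power law?

## Appendix

### A. Proof of Proposition 3

*The laws $\Pr^\theta$ exist and reach high energies.* Normalize $w_x(0)=1$, so that $w_x(j)\le Z_{\varepsilon(x)j}$. Let $G(\theta)=\prod_xG_x(\theta)=\sum_NZ_Ne^{\theta N}$. By (H), there are $c\in(0,1)$ and $N_0$ such that $\Pr_N(\min_xY_x\ge cN)\ge1/2$ for $N\ge N_0$.

For an integer $K\ge1$, put $K'=\max(N_0,\lceil K/c\rceil)$ and $H(j)=\sum_{K\le N\le j}Z_Ne^{\theta N}$. For $N>K'$, at least half of $Z_N$ comes from configurations with $K\le Y_x\le N-1$ for all $x$. Hence
$$
H(j)\le H(K')+2H(j-1)^k .
$$
If $H(K')\le1/8$, induction gives $H(j)\le1/4$ for all $j$, and so $G(\theta)<\infty$.

This applies with $K=1$ when $\theta$ is very negative. If $G(\theta_0)<\infty$, it also applies with $K$ large and $\theta$ slightly greater than $\theta_0$, because $H(K')$ is a finite sum. Thus $\{G<\infty\}=(-\infty,\theta^*)$ for some $\theta^*\in(-\infty,\infty]$.

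As $\theta\uparrow\theta^*$, we have $T\to\infty$ in $\Pr^\theta$-probability. For finite $\theta^*$ this holds because $G(\theta)\to\infty$. For infinite $\theta^*$ it holds because $Z_N>0$ for all large $N$.

*The dichotomy.* Let $\pi$ be the limit law of the shares, and let $\theta\uparrow\theta^*$. Given $T=N$, the law is $\Pr_N$. So $E^\theta[\psi(Y/T)\mid T]\to\int\psi\,d\pi$ in probability, for every continuous $\psi$. In particular, the ratios $Y_x/Y_y$ are asymptotically tight in $(0,\infty)$.

Fix a letter $o$, and let $\kappa$ be a median of $Y_o$. For $x\ne o$, independence gives
$$
\Pr{}^\theta(Y_x>K\kappa)\le2\Pr{}^\theta(Y_x>KY_o),\qquad \Pr{}^\theta(Y_x<\kappa/K)\le2\Pr{}^\theta(Y_x<Y_o/K).
$$
So $Y/\kappa$ is asymptotically tight in $(0,\infty)^{\mathbb X}$. Any subsequential limit $\xi$ has independent coordinates. With $\Sigma=\sum_x\xi_x$, the vector $\xi/\Sigma$ has law $\pi$ and is independent of $\Sigma$.

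Suppose $\xi$ is not constant. Then $\Sigma$ is not constant. Neither $\xi_x$ nor $\Sigma-\xi_x$ can be constant, since $\xi_x/\Sigma$ would then be a one-to-one function of $\Sigma$. Lukacs's theorem [17] states that two independent, positive, nonconstant random variables whose ratio is independent of their sum have gamma laws with a common scale. Thus each $\xi_x$ is gamma with the scale of $\Sigma$, and $\pi$ is a Dirichlet law.

Otherwise every subsequential limit is constant, and $\pi$ is a point mass at some $m$. The median normalization gives $Y/\kappa\to m/m_o$ in probability.

*The function $\theta(t)$.* For $\theta$ near $\theta^*$, define $t(\theta)$ by $E^\theta e^{-T/t}=1/e$, that is, by
$$
\log G(\theta)-\log G(\theta-1/t)=1 .
$$
Since $\log G$ is increasing and strictly convex, $t(\theta)$ is continuous and strictly increasing. The concentration just proved gives $T/t(\theta)\to1$ and $Y_x/t(\theta)\to m_x$ in probability. In particular, $t(\theta)\to\infty$. Let $\theta(t)$ be the inverse function for $t\ge t_0$, and put $\theta(t)=\theta(t_0)+\log(t/t_0)$ for $t<t_0$. This gives (a).

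For (b), use concentration when $\sqrt t\le s\le t/m_x$. For $s<\sqrt t$, use stochastic domination by the law at $s=\sqrt t$.

For (c), let $I_1=[0,(1+c)t/2]$ and $I_2=((1+c)t/2,\,2ct]$. The odds of $\{T\in I_2\}$ against $\{T\in I_1\}$ tend to $0$ under $\Pr^{\theta(t)}$ and to $\infty$ under $\Pr^{\theta(ct)}$. The ratio of the second odds to the first is at most $\exp\{2ct(\theta(ct)-\theta(t))\}$. ∎

### B. Proof of Lemma 5

The ratio of the two integrals in (7) increases strictly from $0$ to $\infty$ with $\gamma$. So the solution exists and is unique. The rest follows the method of [18].

The positive solutions of (6) form a translation-invariant convex cone. The cone is vaguely closed: (6) passes to a limit outside a countable set of $\tau$, and then holds everywhere by right-continuity. Iterating (6) bounds the mass of any compact interval by a constant times $\nu(0,A+B]$. Let $\chi\ge0$ be continuous, compactly supported, and positive on $[0,A+B]$. Then the solutions with $\int\chi\,d\nu=1$ form a compact convex base of the cone.

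Taking increments in $\tau$ in (6) gives
$$
(1+\rho)\,\nu=\nu(\cdot+A)+\rho\,\nu(\cdot-B). \tag{22}
$$
Let $\nu$ be an extreme point of the base. Both translates in (22) are nonzero members of the cone, so both are multiples of $\nu$. Write $\nu(\cdot+A)=e^{\beta A}\nu$ and $\nu(\cdot+B)=e^{\beta'B}\nu$. Each of $\beta$ and $\beta'$ is the growth rate of $\nu$, so $\beta=\beta'$.

If $\beta\ne0$, then (22) gives $e^{\beta A}-1=\rho(1-e^{-\beta B})$, which is (7). If $\beta=0$, then $\nu$ has periods $A$ and $B$, so $\nu(0,A]/A=\nu(-B,0]/B$. Now (6) gives $A=\rho B$, which is again (7). Hence $\beta=\gamma$.

So every extreme point satisfies $\nu(\cdot+A)=e^{\gamma A}\nu$ and $\nu(\cdot+B)=e^{\gamma B}\nu$. These conditions are linear and vaguely closed. By the Krein–Milman theorem, they hold throughout the cone. ∎
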